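# How Much Fire Is Enough? The Implicit Bias of Primed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Priming (Wen et al., 2022) steers a network away from shortcuts by feeding it a label estimate computed from key inputs. The estimate comes from a second network trained at the same time, so under the logistic loss it grows without bound. We ask what the main network converges to. For a homogeneous backbone of depth $L$, the answer changes at the growth rate $(\log t)^{1-1/L}$. Above this rate the backbone's contribution vanishes from every initialization, and a jointly trained logit makes its weights converge. Below it, every strict local maximum-margin solution of the unprimed network remains an attractor. At it, the two branches solve a joint margin problem. For modules of equal depth, these regimes are exactly priming with the output, the penultimate layer, and any earlier layer. When the key input decides only some training examples, priming deletes those examples from the backbone's margin problem. This can create a shortcut that neither the unprimed model nor the key-input model uses.

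## 1. Introduction

Deep classifiers often rely on whichever cue separates their training set most cheaply, such as the grass behind a cow (Geirhos et al., 2020). PrimeNet (Wen et al., 2022) responds by offering a cheaper cue. A priming module predicts the label from a key input, such as the foreground, and the main module receives this prediction along with the full image.

Picture a pupil whose tutor is still learning and gives more confident hints every day. Loud enough hints will keep the pupil from adopting a bad rule. They may also keep the pupil from learning anything else. And if the tutor is silent on a few exercises, the pupil may build an entire theory on those few.

We show that all three things happen in PrimeNet, and we determine how loud is loud enough. The analysis of Wen et al. concerns one early iterate of a kernel model with fixed inputs. Implicit bias theory describes the end of training, but also for fixed inputs, and it favors the deepest branch of a model. A growing priming variable overturns this preference. The logit of a linear priming module that separates the training set overrides a backbone of any depth, however large the margin of the shortcut.

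## 2. Preliminaries: Priming

The training set is $(x_i,y_i)_{i\le n}$ with $y_i=\pm1$. The priming module $g_\phi(k(x))$ sees the key input $k(x)$ and is trained on its own loss. At time $t$ it supplies a scalar or vector $\zeta_t(x)$, through which no gradient passes. The main module concatenates $\zeta_t$ with its last hidden layer, so it computes

$$f_t(x)=F_\theta(x)+\langle a,\zeta_t(x)\rangle .$$

The **backbone** $F_\theta(x)$ is locally Lipschitz, semialgebraic and positively homogeneous of integer degree $L\ge1$ in $\theta$. Bias-free ReLU networks with $L$ layers qualify. So do linear models on fixed features, such as neural tangent features, with $L=1$.

Write

$$q_i(\theta)=y_iF_\theta(x_i),\quad z_i(t)=y_i\zeta_t(x_i),\quad m_i=q_i(\theta)+\langle a,z_i\rangle,\quad p_i=\frac1{1+e^{m_i}} .$$

Gradient flow on $\sum_i\log(1+e^{-m_i})$ is a locally absolutely continuous curve satisfying, for almost every $t$,

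$$\dot\theta=\sum_ip_ih_i\quad\text{with }h_i\in\partial q_i(\theta),\qquad \dot a=\sum_ip_iz_i(t). \tag{1}$$

Here $\partial$ is the Clarke subdifferential. The functions $z_i$ are measurable and locally bounded.

Without priming, a flow that reaches loss below $\log2$ converges in direction to a KKT point of

$$\min\|\theta\|^2\quad\text{subject to}\quad q_i(\theta)\ge1\ \text{ for all }i \tag{P$_0$}$$

(Lyu & Li, 2020; Ji & Telgarsky, 2020). Such a point may use a shortcut.

## 3. Results: What a Primed Network Learns

### 3.1 Motivation

Put $\tau=\log t$. Unprimed training produces margins of order $\tau$. The backbone then has norm of order $\tau^{1/L}$ and gradients $h_i$ of order $\tau^{1-1/L}$. In (1), these gradients compete with $z_i$. This suggests the rescaling

$$X=(\hat\theta,\hat a)=\frac{(\theta,a)}{\tau^{1/L}},\qquad \hat z_i=\frac{z_i}{\tau^{1-1/L}} .$$

### 3.2 The Threshold

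**Proposition 3.1 (informal).** Consider two situations.

- **[A1]** The $\hat z_i$ are linearly separable with a margin that tends to infinity.
- **[A2]** The examples split into a nonempty hard set $H$, where $\hat z_i\to\bar z_i$, and an easy set $E$, where $\hat z_i$ diverges in a common direction $u$.

Then the following hold.

- **[C1]** Under A1, $F_\theta(x)=o(\log t)$ for every $x$, from every initialization.
- **[C2]** Under A2, once $X$ is nearly feasible at a single late time, it approaches the KKT set of

$$\min\ \|\theta\|^2+\|a\|^2\quad\text{subject to}\quad q_i(\theta)+\langle a,\bar z_i\rangle\ge1\ \ (i\in H),\qquad\langle u,a\rangle\ge0 . \tag{P}$$

The last constraint is omitted if $E$ is empty. Appendix A gives the formal statements and proofs.

**Remark.** The full inputs of the easy examples do not appear in (P). Those examples leave only a sign constraint on $a$.

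### 3.3 Applying the Threshold

**Which layer should prime?** Let $g_\phi$ be a bias-free ReLU network with $D$ layers, trained by gradient flow on the logistic loss. Suppose its loss falls below $\log2$ at some time, and fix this trajectory. Let $\zeta_t$ be the output of layer $j\le D$. Appendix B shows that $\phi/\tau^{1/D}\to\bar\phi$ and $\zeta_t/\tau^{j/D}\to\bar\zeta$. Call layer $j$ *separating* if the vectors $y_i\bar\zeta(x_i)$ lie in an open half-space through the origin. Layers $D$ and $D-1$ always are.

**Corollary 3.2.**

1. **Output priming.** If $j=D$, then from every initialization $\theta$ converges and
$$f_t(x)/\log t\to a_\infty\, g_{\bar\phi}(k(x))\quad\text{for every }x,\text{ with }0<a_\infty<\infty .$$
2. **Above the threshold.** If $L\ge2$, $j/D>1-1/L$ and layer $j$ is separating, then $\theta$ converges from every initialization.
3. **At the threshold.** If $j/D=1-1/L$ and layer $j$ is separating, then from every initialization $X$ approaches the KKT set of (P), with $E=\emptyset$ and $\bar z_i=y_i\bar\zeta(x_i)$.
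4. **Below the threshold.** Let $j/D<1-1/L$ and $\min_iq_i(\theta^*)=1$. Start within distance $1$ of $(R\theta^*,0)$, with $R$ sufficiently large. Then $\langle a,\zeta_t(x)\rangle=o(\log t)$ for every $x$, and $\hat\theta$ approaches the KKT set of (P$_0$). If $\theta^*$ is a strict local minimizer of (P$_0$), then $\hat\theta\to\theta^*$.

Thus output priming erases a shortcut that the backbone has already learned, while a shallow priming variable can leave it intact. When $D=L$, the threshold is exactly the penultimate layer.

This agrees qualitatively with the NICO ablation of Wen et al. They report out-of-distribution accuracies of 49.00, 48.62 and 45.00 for output, late-feature and early-feature priming, against 42.61 without priming.

Part 1 also shows the price. The limiting classifier ignores everything outside the key input, including useful context.

**What if the key input is not enough?** Suppose some key inputs are blank, meaning $k(x_i)=0$, and the priming module above fits the rest. With output priming, A2 holds with $H$ the blank examples and $\bar z_i=0$. Then (P) is the unprimed problem on the blank examples alone.

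For linear modules, no condition on the trajectory is needed. Let $F_\theta(x)=\langle\theta,\psi(x)\rangle$ and $\zeta_t(x)=\langle\phi(t),\chi(k(x))\rangle$, for fixed finite-dimensional feature maps. Train $\phi$ by gradient flow on the logistic loss. Put $k_i=y_i\chi(k(x_i))$, and let $E$ contain the indices $i$ for which some $v$ has $\langle v,k_i\rangle>0$ and $\langle v,k_l\rangle\ge0$ for all $l$. Let $H$ contain the rest.

**Corollary 3.3.** If $H\neq\emptyset$, then A2 holds with $u=1$, and $\bar z$ is the vector of margins of logistic regression on the key features of $H$ alone. If (P) is feasible, then from every initialization $(\theta,a)/\log t$ converges to its unique solution.

## 4. An Example: Priming Creates a Shortcut

Take linear modules on $\mathbb R^3$, let the key input be the first coordinate, and train on

$$y_1x_1=(0,5,10),\qquad y_2x_2=(4,3,-10).$$

The third coordinate is uncorrelated with the label, since $\sum_iy_ix_i^{(3)}=0$. The two vectors have equal norm, so the unprimed maximum-margin direction is their sum, proportional to $(1,2,0)$. The key-input model has direction $(1,0,0)$. Neither uses the third coordinate.

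For PrimeNet, $H=\{1\}$ and $z_1=0$. Corollary 3.3 gives $\theta/\tau\to(0,1,2)/25$. Also $z_2=4\phi$ satisfies $\dot z_2=16/(1+e^{z_2})$, so $z_2=\tau+o(\tau)$.

Since $\dot a=p_2z_2$, the weight $a$ is eventually increasing. If it eventually exceeds $2$, then $m_2\ge(2-17/25-o(1))\tau$ and $\dot a$ is integrable. In either case $a$ has a finite limit $a_\infty$, and

$$\frac{f_t(x)}{\log t}\to\frac{a_\infty}{4}x^{(1)}+\frac1{25}x^{(2)}+\frac2{25}x^{(3)} .$$

For large $M$, PrimeNet therefore misclassifies the test point $yx=(1,1,-M)$. The unprimed model and the key-input model both classify it correctly.

## 5. Related Work

**Implicit Bias.** Soudry et al. (2018) treat separable linear classification. Ji & Telgarsky (2019) treat nonseparable data, and the split in Corollary 3.3 is theirs. Lyu & Li (2020) and Ji & Telgarsky (2020) treat homogeneous networks. The closest results concern non-homogeneous models. Nacson et al. (2019) show that unnecessary shallow branches are discarded, Kunin et al. (2023) treat quasi-homogeneous networks, and Cai et al. (2025) prove convergence to a KKT point of the leading homogeneous part. All of these fix the inputs. They describe a frozen priming variable, which lies below our threshold when $L\ge2$. They do not cover a jointly trained one.

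**Starving Shortcuts.** Tachet et al. (2018) and Pezeshki et al. (2021) study how one feature deprives others of gradient. Clark et al. (2019) and He et al. (2019) use a biased auxiliary model to down-weight easy examples. Our results give the rate at which a growing auxiliary input removes such examples from the margin problem entirely.

**Proof Techniques.** Lemma A.3 combines the perceptron argument with Euler's identity. Limit curves and Sard-type arguments come from Benaïm et al. (2005) and Davis et al. (2020). Schechtman & Schreuder (2025) applied them to homogeneous networks with fixed inputs, assuming that the normalized margin stays positive. We handle inputs diverging at different rates and derive stability from a condition at one time.

## 6. Conclusion and Discussion

**Summary:** The long-run effect of priming is governed by its growth relative to $(\log t)^{1-1/L}$. Examples primed faster than this drop out of the backbone's margin problem. That removes every shortcut outside the key input when it applies to all examples, and can create new ones when it applies to only some.

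**Limitation:** We study gradient flow, late fusion and separate weights for the two modules. We do not cover normalization layers, residual connections, weight decay, or the regression losses used in imitation learning. The limits concern logarithmic time scales and may be approached very slowly. Wen et al. find that PrimeNet outperforms the key-input model on NICO. By Corollary 3.2, explaining that gain requires finite training time or a departure from our assumptions.

## Appendix A. Theorem Version of Proposition 3.1

### A.1 Definitions and Standard Facts

**Homogeneity.** For $r>0$ we have $\partial q_i(r\theta)=r^{L-1}\partial q_i(\theta)$. Every $h\in\partial q_i(\theta)$ satisfies $\langle h,\theta\rangle=Lq_i(\theta)$ and $\|h\|\le G\|\theta\|^{L-1}$, for a constant $G$ (Lyu & Li, 2020).

**Chain rule.** Along an absolutely continuous curve, for almost every time, $(q_i\circ\theta)'=\langle h,\theta'\rangle$ for all $h\in\partial q_i(\theta)$ (Davis et al., 2020, Theorem 5.8). We also use that an absolutely continuous function has derivative zero almost everywhere on its zero set.

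**Constraints.** Formally, A2 says that $\{1,\dots,n\}=H\sqcup E$ with $H\ne\emptyset$, that $\hat z_i\to\bar z_i$ on $H$, and that $\|\hat z_i\|\to\infty$ and $\hat z_i/\|\hat z_i\|\to u$ on $E$. Define

$$c_i(X)=q_i(\hat\theta)+\langle\hat a,\bar z_i\rangle-1,\qquad c=\min_{i\in H}c_i,\qquad b(X)=\langle u,\hat a\rangle,\qquad U=(0,u).$$

If $E=\emptyset$, set $b\equiv1$ and omit $U$. Put $\operatorname{viol}=\max(0,-c,-b)$. A **KKT point** is a feasible $X$ such that

$$X=\sum_{i\in H}\mu_i(h_i,\bar z_i)+\mu_0U,\qquad h_i\in\partial q_i(\hat\theta),$$

where the multipliers are nonnegative and vanish on inactive constraints.

### A.2 The Main Theorems

**Theorem A.1.** Let $u$ be a unit vector, and consider any solution of (1).

1. If $\min_i\langle u,\hat z_i\rangle\to\infty$, then $X\to0$. Hence $F_\theta(x)=\tau F_{\hat\theta}(x)=o(\log t)$.
2. If eventually $\min_i\langle u,z_i\rangle\ge\gamma\tau^\kappa$, with $\gamma>0$ and $\kappa>\max(1/2,1-1/L)$, then the path of $\theta$ has finite length.

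**Theorem A.2.** Fix $q_i$ and $z_i$ satisfying A2. For every $K>0$ and $\eta\in(0,1/2]$ there are $T,\epsilon>0$ with the following property. Suppose a solution of (1) has $\|X(t_0)\|\le K$ and $\operatorname{viol}(X(t_0))\le\epsilon$ at one time $t_0\ge T$. Then:

1. For all $t\ge t_0$, $\|X(t)\|\le\|X(t_0)\|+\eta$ and $\operatorname{viol}(X(t))\le\eta$.
2. $\|X(t)\|$ converges, and every limit point of $X(t)$ is a KKT point of (P).

### A.3 Proof of Theorem A.1

Let $S=\sum_ip_i$. The next lemma bounds the total gradient that the main module can receive.

**Lemma A.3 (Gradient budget).** Suppose $u$ is a unit vector and $\langle u,z_i(t)\rangle\ge\gamma\tau^\kappa$ for all $i$ and all $t\ge t_1\ge e$, where $\gamma>0$ and $\kappa\in[0,1]$. Then

$$\|(\theta,a)\|\le\frac{4\sqrt L}{\gamma}\tau^{1-\kappa}+O(1),\qquad I(t):=\int_{t_1}^tS(r)(\log r)^\kappa\,dr=O(\tau^{1-\kappa}).$$

*Proof.* Since $\langle u,\dot a\rangle\ge\gamma\tau^\kappa S$,

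$$I(t)\le(\|a(t)\|+\|a(t_1)\|)/\gamma. \tag{2}$$

Let $V=\|\theta\|^2/(2L)+\|a\|^2/2$. Euler's identity gives $\dot V=\sum_ip_im_i$. Moreover,

$$p_i(m_i-2\tau)\le e^{-m_i}(m_i-2\tau)_+\le t^{-2},$$

so $\dot V\le2\tau S+nt^{-2}$. Integrating and using (2), we obtain a constant $C\ge1$ such that

$$V\le C+2\tau^{1-\kappa}I\le C+A(\sqrt V+C),\qquad A=2\sqrt2\,\tau^{1-\kappa}/\gamma .$$

This forces $\sqrt V\le A+C$. Now use $\|(\theta,a)\|\le\sqrt{2LV}$ and (2). ∎

*Proof of Theorem A.1.* For part 1, the lemma applies with $\kappa=1-1/L$ and any $\gamma$. It gives $\limsup\|X\|\le4\sqrt L/\gamma$.

For part 2, we may assume $\kappa\le1$. Put $\delta=(1-\kappa)\max(L-2,0)$. The hypothesis on $\kappa$ gives $\delta<2\kappa-1$. By the lemma, the times with $\tau\in[2^l,2^{l+1}]$ contribute $O(2^{l(\delta+1-2\kappa)})$ to $\int S\tau^\delta\,dt$, so this integral converges at infinity. The lemma also gives, for large $t$,

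$$\|\dot\theta\|\le GS\|\theta\|^{L-1}\le CS\tau^\delta(1+\|\theta\|).$$

By Gronwall's inequality $\theta$ is bounded, and then $\|\dot\theta\|$ is integrable. ∎

### A.4 Proof of Theorem A.2

We change time so that $X$ moves at bounded speed. Lemma A.4 identifies the limiting dynamics, and Lemma A.5 shows that they reduce first the violation and then the norm. We then transfer these properties to the true trajectory.

Put $\pi_i=t\tau^{2-2/L}p_i$. By homogeneity, (1) becomes

$$t\tau\,\dot X=-X/L+\sum_i\pi_i(\hat h_i,\hat z_i),\qquad\hat h_i\in\partial q_i(\hat\theta).$$

For large $t$, write the right side as $\sum_{i=0}^n\nu_i\xi_i$, where

- $\nu_0=1/L$ and $\xi_0=-X$;
- for $i\in H$, $\nu_i=\pi_i$ and $\xi_i=(\hat h_i,\hat z_i)$;
- for $i\in E$, $\nu_i=\pi_i\|\hat z_i\|$ and $\xi_i=(\hat h_i,\hat z_i)/\|\hat z_i\|$.

Define $s$ by $ds=(\sum_i\nu_i)\,dt/(t\tau)$. This change of time is locally bi-Lipschitz, and $s\to\infty$ because $\nu_0=1/L$. With primes denoting $d/ds$,

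$$X'=\sum_i\lambda_i\xi_i,\qquad\lambda_i=\nu_i\Big/\sum_l\nu_l .$$

We work in the compact set $\Omega=\{\|X\|\le K+2,\ c(X)\ge-1/2\}$. Let

$$\mathcal N(X)=\operatorname{conv}\{(h,\bar z_i):i\in H,\ c_i(X)=c(X),\ h\in\partial q_i(\hat\theta)\}.$$

If $b(X)<0$, set $\mathcal D(X)=\{U\}$. Otherwise let $\mathcal D(X)$ consist of the convex combinations

$$-\alpha X+\beta\xi+\omega U,\qquad\xi\in\mathcal N(X), \tag{3}$$

in which $\alpha=0$ if $c>0$ fails strictly, that is, if $c<0$; $\beta=0$ if $c>0$; and $\omega=0$ if $b>0$. The sets $\mathcal D(X)$ are compact and convex, and $\mathcal D$ has closed graph over $\{b\ge0\}$.

A **limit curve** is a uniform limit of pieces $X_k:[0,\sigma]\to\Omega$ of solutions, parametrized by $s$ and starting at times $t_k\to\infty$.

**Lemma A.4 (Limiting velocities).** For large $t$, the velocities $X'$ are uniformly bounded on $\Omega$. If $t_k\to\infty$ and $X_k\to X$ in $\Omega$, every limit of velocities at $(t_k,X_k)$ lies in $\mathcal D(X)$. Consequently, every sequence of pieces as above has a uniformly convergent subsequence, and every limit curve satisfies $Y'\in\mathcal D(Y)$ almost everywhere.

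*Proof.* The $\xi_i$ are bounded on $\Omega$ for large $t$, which gives the first claim.

For $i\in H$, we have $m_i=\tau(1+c_i(X)+o(1))>0$ along the sequence. Hence

$$\nu_i=t^{-c_i(X)+o(1)} .$$

So $\lambda_i\to0$ unless $c_i(X)=c(X)\le0$, and $\lambda_0\to0$ if $c(X)<0$.

For $i\in E$, we have $\xi_i\to U$ and $m_i=\tau\|\hat z_i\|(b(X)+o(1))$. If $b(X)>0$, then

$$\nu_i\le t\tau^2\|\hat z_i\|\,t^{-b(X)\|\hat z_i\|/2}\to0 .$$

If $b(X)<0$, then $p_i\ge1/2$ and $\nu_i\ge t/2$. The weights outside $E$ are at most $t^{1/2+o(1)}$, so the velocity tends to $U$. The closed graph of $\partial q_i$ now gives the second claim.

Subsequences converge by Arzelà–Ascoli. Fix $s_0$ and $\delta>0$. By the second claim, for large $k$ and almost every $s$ near $s_0$, the velocity $X_k'(s)$ is within $\delta$ of $\mathcal D(Y(s_0))$. By convexity, so are the difference quotients of $X_k$ near $s_0$, and hence those of $Y$. Let $\delta\to0$. ∎

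**Lemma A.5 (Limiting dynamics).**

1. If $X\in\Omega$ and $0\in\mathcal D(X)$, then $X$ is a KKT point.
2. The norm takes finitely many values on the KKT set.
3. If a limit curve has $b\ge0$ and $c<0$ throughout, then $(c\circ Y)'\ge\|Y'\|^2$ almost everywhere.
4. If a limit curve is feasible throughout, then $(\|Y\|^2/2)'\le-\|Y'\|^2$ almost everywhere.

*Proof.* For part 1, necessarily $b(X)\ge0$ and some vector (3) vanishes. Suppose $\alpha=0$. Pairing it with $(\hat\theta/L,\hat a)$ gives $0=\beta(1+c)+\omega b$. Since $\omega b=0$ and $c\ge-1/2$, we get $\beta=0$. Then $U=0$, which is false. So $\alpha>0$, hence $c\ge0$, and dividing by $\alpha$ gives the KKT conditions.

For part 2, the KKT set is semialgebraic, so it is a finite union of connected $C^1$ manifolds. Along a $C^1$ path $Y$ in it, the chain rule gives almost everywhere

$$\langle Y,Y'\rangle=\sum_i\mu_i(c_i\circ Y)'+\mu_0(b\circ Y)'=0,$$

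because each multiplier is nonzero only on the zero set of its constraint. So the norm is constant on each manifold.

For parts 3 and 4, note that $((c_i-c)\circ Y)'=0$ almost everywhere on $\{c_i=c\}$. Thus, almost everywhere, $(c\circ Y)'=\langle\xi,Y'\rangle$ for every $\xi\in\mathcal N(Y)$. Likewise $\omega\langle U,Y'\rangle=0$ almost everywhere. Pairing (3) with $Y'$ gives

$$\|Y'\|^2=-\alpha(\|Y\|^2/2)'+\beta(c\circ Y)' .$$

In part 3, $\alpha=0$. In part 4, $\beta(c\circ Y)'=0$ almost everywhere. Both inequalities follow from $0\le\alpha,\beta\le1$ where $Y'\neq0$, and both are trivial where $Y'=0$. ∎

*Proof of Theorem A.2, part 1.* Suppose no $T,\epsilon$ work. Then there are solutions $X_k$ and times $t_k\to\infty$, with $\|X_k(t_k)\|\le K$ and $\operatorname{viol}(X_k(t_k))\to0$, that later break one of the two bounds. Stop each at the first time its norm has grown by $\eta$ or its violation equals $\eta$. These pieces lie in $\Omega$.

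We use the following crossing argument. Let $\Psi$ be Lipschitz on $\Omega$, and suppose infinitely many pieces pass from $\Psi\le r$ to $\Psi\ge r'>r$. Restart each at its last visit to level $r$ before it reaches $r'$. Since speeds are bounded, the crossings last at least some $\sigma>0$. We obtain a limit curve on $[0,\sigma]$ with

$$\Psi(Y(0))=r,\qquad\Psi(Y)\ge r\ \text{ throughout}.$$

First take $\Psi=-b$ and $r>0$. Then $Y'=U$, so $\Psi$ strictly decreases, a contradiction. Hence the largest violation of $b\ge0$ along the $k$-th piece tends to zero.

Next take $\Psi=-c$ and $r>0$. The limit curve has $b\ge0$, so Lemma A.5(3) makes it constant. It is then an infeasible zero of $\mathcal D$, contradicting Lemma A.5(1). Hence $\operatorname{viol}\to0$ uniformly along the pieces.

So for large $k$, the pieces stop because the norm has grown by $\eta$. Pass to a subsequence with $\|X_k(t_k)\|\to r_0$. By Lemma A.5(2), choose $r\in(r_0,r_0+\eta/2)$ that is not the norm of a KKT point. Take $\Psi=\|\cdot\|$ and $r'=r_0+\eta/2$. The limit curve is feasible, so Lemma A.5(4) makes it constant. It is then a KKT point of norm $r$, a contradiction.

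*Part 2.* By part 1, the solution stays in $\Omega$. For each $r>0$, Lemma A.4 and compactness give $(b\circ X)'\ge1/2$ whenever $b\le-r$ and $t$ is large. Hence $\liminf b\ge0$.

Suppose $c\le-r<0$ at all large times. Then there are arbitrarily long limit curves in the compact set $\Omega\cap\{b\ge0,\ c\le-r\}$. On this set $\mathcal D$ has closed graph and no zero, so $\|Y'\|\ge\delta$ for some $\delta>0$. Lemma A.5(3) gives $(c\circ Y)'\ge\delta^2$, contradicting the boundedness of $c$. Thus $\liminf\operatorname{viol}(X)=0$.

Apply part 1, with $K+1$ and arbitrarily small $\eta$, at late times where the violation is small. This gives $\operatorname{viol}(X)\to0$. Apply it again at late times where $\|X\|$ is close to its lower limit. This shows that $\|X\|$ converges.

Every limit point of $X$ therefore starts a feasible limit curve of constant norm. By Lemma A.5(4) that curve is constant, and by Lemma A.5(1) the point is a KKT point. ∎

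### A.5 Verifying the Hypothesis of Theorem A.2

**Lemma A.6.** Assume A2.

1. If $X$ is bounded and $\int_e^tS=O(\log t)$, then $\liminf\operatorname{viol}(X)=0$.
2. Suppose $\|z_i(t)\|\le B\log t$ for all $i$ and all large $t$. Let $\min_{i\le n}q_i(\theta^*)=1$ and $0<\rho<1/(1+2B)$. Start within distance $1$ of $(R\theta^*,0)$, and set $t_0=\exp(\rho R^L)$. As $R\to\infty$, $X(t_0)$ tends to the feasible point $(\rho^{-1/L}\theta^*,0)$, uniformly over these starts.

So Theorem A.2 applies in the first case, and in the second for large $R$.

*Proof.* In part 1, $\liminf tS(t)<\infty$. Along a sequence of times we therefore have $m_i\ge\tau-O(1)$ for all $i$. Divide by $\tau$ on $H$ and by $\tau\|\hat z_i\|$ on $E$.

In part 2, consider times $t\le t_0$ before the parameters have moved distance $1$. Then $\|a\|\le2$, $\|z_i\|\le B\rho R^L+O(1)$ and $q_i\ge R^L-O(R^{L-1})$. Hence $m_i\ge(1-2B\rho-o(1))R^L$. The distance travelled is at most

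$$O(R^L)\exp\big((\rho+2B\rho-1+o(1))R^L\big)\to0 .$$

So the parameters move less than $1$ up to time $t_0$. Divide by $(\log t_0)^{1/L}=\rho^{1/L}R$. ∎

## Appendix B. Proofs of the Corollaries

**Proof of Corollary 3.2.** We use two published facts about logistic gradient flow on a $D$-homogeneous ReLU network whose loss falls below $\log2$.

- The loss is $\Theta(1/(t\tau^{2-2/D}))$, and $\|\phi\|=\Theta(\tau^{1/D})$ (Lyu & Li, 2020).
- The direction $\phi/\|\phi\|$ converges (Ji & Telgarsky, 2020, Theorem 3.1).

By the first, the smallest training margin is $(1+o(1))\tau$. With the second, this gives $\phi/\tau^{1/D}\to\bar\phi$, where $\min_iy_ig_{\bar\phi}(k(x_i))=1$. Layer $j$ is continuous and $j$-homogeneous in $\phi$, so $\zeta_t/\tau^{j/D}\to\bar\zeta$. The last layer of $\bar\phi$ shows that layer $D-1$ is separating.

*Parts 1 and 2.* Theorem A.1(2) with $\kappa=j/D$ shows that $\theta$ converges. If $j=D$, Lemma A.3 with $\kappa=1$ shows that $a$ is bounded and $S$ is integrable. Since $a$ is eventually increasing, it has a limit $a_\infty$. If $a_\infty\le0$, then eventually $m_i\le q_i(\theta)=O(1)$, contradicting the integrability of $S$. The formula for $f_t/\log t$ follows.

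*Part 3.* Lemma A.3 with $\kappa=1-1/L$ shows that $X$ is bounded and $\int_e^tS=O(\tau)$. Apply Lemma A.6(1) and Theorem A.2.

*Part 4.* Here $E=\emptyset$ and $\bar z_i=0$. The KKT points of (P) are the pairs $(\theta,0)$ with $\theta$ a KKT point of (P$_0$). Lemma A.6(2) applies with $B$ arbitrarily small, hence with any $\rho\in(0,1)$. Theorem A.2 gives the first assertions, since $\hat a\to0$.

Now let $\theta^*$ be a strict local minimizer, and put $X^*=(\theta^*,0)$. Choose a closed ball around $X^*$ in which every other feasible point has larger norm. By Lemma A.5(2), we can shrink it so that it contains no other KKT point. By compactness, there is $\eta\in(0,1/2]$ such that no point of its boundary has both violation at most $\eta$ and norm at most $\|X^*\|+2\eta$.

Take $\rho$ so close to $1$ that $\rho^{-1/L}X^*$ is interior to the ball and has norm below $\|X^*\|+\eta$. For large $R$, Theorem A.2(1) keeps $X$ inside the ball after $t_0$. Theorem A.2(2) then gives $X\to X^*$. ∎

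**Proof of Corollary 3.3.** Summing the vectors in the definition of $E$ gives a vector $v_E$ with $\langle v_E,k_i\rangle>0$ on $E$ and $\langle v_E,k_i\rangle=0$ on $H$.

The subspace $W=\{(\langle\phi,k_i\rangle)_{i\in H}\}$ contains no nonzero nonnegative vector. Otherwise, adding a large multiple of $v_E$ to the corresponding $\phi$ would place an index of $H$ in $E$. Therefore $\sum_{i\in H}\log(1+e^{-z_i})$ is coercive and strictly convex on $W$, with a unique minimizer $\bar z$.

Adding multiples of $v_E$ shows that this minimum is also the infimum of the full priming loss. Gradient flow on a smooth convex function approaches its infimum. Hence $z_i\to\bar z_i$ on $H$ and $z_i\to+\infty$ on $E$. Since $L=1$, we have $\hat z_i=z_i$, and A2 holds.

If (P) is feasible, double a feasible point and slightly increase its last coordinate. The resulting strictly feasible point $X^\circ$ satisfies

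$$\big\langle X^\circ,\ (y_i\psi(x_i),z_i(t))\big\rangle\ge1\quad\text{for all }i\text{ and all large }t .$$

View the main module as having no backbone, with priming variable $(\psi(x),\zeta_t(x))$ and weights $(\theta,a)$ on it. Lemma A.3 with $\kappa=0$ gives $\|(\theta,a)\|=O(\tau)$ and $\int_e^tS=O(\tau)$. Lemma A.6(1) and Theorem A.2 now apply to the original model. Problem (P) has a strictly convex objective and linear constraints, so its only KKT point is its solution. ∎
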